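# How Many Dimensions Does a Concept Hierarchy Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park, Choe, Jiang and Veitch represent the attributes of a taxonomy as vectors, with hierarchy appearing as orthogonality. Realized exactly, this geometry uses one dimension per leaf. We ask how far it can be compressed when each attribute may leak slightly onto other tokens. A flat list of $n$ categories is known to fit in $\Theta(\log n)$ dimensions. We show that a complete binary hierarchy over the same categories needs $\Theta(\log^2 n)$, because vector lengths must grow geometrically with depth and vectors of different lengths cannot share dimensions. For an arbitrary taxonomy, the dimension is a sum over Horton–Strahler orders, up to a factor polylogarithmic in the depth. If the inner product is required to be the one given by whitening, the dimension becomes exponential in the depth, and for class-mean vectors we find the exact base. Finally, hierarchy is costly even without orthogonality: every linear representation of the binary hierarchy with small leakage needs $\Omega((\log n)^{3/2}/\log\log n)$ dimensions.

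## 1 Introduction

Two ideas guide much of the work on interpreting language models. One is that concepts are represented linearly. The other is *superposition*: by tolerating some interference, a model can hold far more concepts than it has dimensions (Elhage et al., 2022). A geometric account of concepts should be compatible with both.

Park et al. (2025) give such an account of linearity for hierarchical concepts. An attribute such as `animal` receives a vector $\bar\ell_{\texttt{animal}}$, whose length is the common projection of the animal tokens onto it. A refinement such as $\bar\ell_{\texttt{mammal}}-\bar\ell_{\texttt{animal}}$ is orthogonal to this vector. Orthogonality refers to a causal inner product, which is estimated by whitening the unembeddings.

However, their theory is exact, and an exact representation of a taxonomy with $n$ leaves needs $n$ dimensions. WordNet has tens of thousands of leaves, while Gemma-2B has 2,048 dimensions. So, can this geometry be held in superposition, and at what cost?

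We answer in three parts:

1. We determine the dimension needed for approximate hierarchical orthogonality. It is $\Theta(h^2\log b)$ for depth $h$ and branching factor $b$, and we give nearly matching bounds for every taxonomy.
2. We show that whitening removes most of this saving. With whitened class means and leakage $\varepsilon$, each level multiplies the dimension by $b/(1+(b-1)\varepsilon)$.
3. We prove a lower bound of order $h^{3/2}\log b/\log(2h)$ that assumes nothing about the inner product. Here a gap remains, since our upper bound is of order $h^2\log b$.

Table 1 collects the results for binary trees.

| Requirement (each row adds to the previous one) | Dimension |
|---|---|
| The leaves are linearly represented (known) | $\Theta(\log n)$ |
| All attributes are linearly represented | $\Omega\big((\log n)^{3/2}/\log\log n\big)$ and $O(\log^2 n)$ |
| Hierarchical orthogonality holds | $\Theta(\log^2 n)$ |
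| The vectors are class means | $\Theta(\log^2 n)$ |
| The unembeddings are whitened | $n^{1-\log_2(1+\varepsilon)+o(1)}$ |

*Table 1: Least dimension for a complete binary taxonomy with $n$ leaves, at fixed leakage $0<\varepsilon\le 1/5$.*

## 2 Preliminaries

Throughout, $0<\varepsilon<1/2$ unless stated otherwise. Logarithms are natural, and $c,C$ are positive absolute constants that may change between occurrences.

### 2.1 Taxonomies

A *taxonomy* $T$ is a finite rooted tree in which every internal node has at least two children. Its nodes are *attributes*, and its $n$ leaves also serve as *tokens*. Let $\mathcal Y(w)$ be the set of leaves below $w$. We write $z\prec w$ if $\mathcal Y(z)\subseteq\mathcal Y(w)$, and call two attributes *disjoint* if their token sets are disjoint. The complete $b$-ary tree of depth $h\ge1$ is denoted $T_{b,h}$.

### 2.2 Vector Representations

A model assigns an unembedding $g(y)\in\mathbb R^d$ to each token. Given a context embedding $\ell$, it outputs $y$ with probability proportional to $\exp(\ell^\top g(y))$. For a nonzero vector $\bar\ell_w$, define the normalized projection
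$$\pi_w(x)=\frac{\bar\ell_w^\top x}{\|\bar\ell_w\|^2}.$$
The vector representations of Park et al. (2025, Theorem 4 and Definition 5) satisfy $\pi_w(g(y))=\mathbf 1[y\in\mathcal Y(w)]$. Their Theorem 8 states that $\bar\ell_w\perp\bar\ell_z-\bar\ell_w$ for $z\prec w$. It also states that $\bar\ell_w\perp\bar\ell_{z_1}-\bar\ell_{z_0}$ when $z_0$ and $z_1$ are both inside $w$ or both outside it.

## 3 Approximate Representations and Hierarchical Structure

We now relax these identities and introduce the feature of a taxonomy that will control its dimension.

**Leakage.** We measure error by the statistic that Park et al. plot in their Figure 3.

**Definition 1.** An *$\varepsilon$-representation* of $T$ in $\mathbb R^d$ consists of vectors $g(y)$ and nonzero vectors $\bar\ell_w$ such that
$$\big|\pi_w(g(y))-\mathbf 1[y\in\mathcal Y(w)]\big|\le\varepsilon\quad\text{for all } w,y.\tag{1}$$
It is *hierarchical* if, in addition,
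$$\big|\pi_w(\bar\ell_z)-\mathbf 1[z\prec w]\big|\le\varepsilon\quad\text{whenever $z\prec w$ or $z$ is disjoint from $w$.}\tag{2}$$

Condition (1) is a steering guarantee. Adding $\bar\ell_w/\|\bar\ell_w\|^2$ to any context raises the log-odds of a member against a non-member by $1\pm2\varepsilon$. It moves the log-odds within either group by at most $2\varepsilon$.

Condition (2) says that the vector for `dog` projects as the dog tokens do: near 1 on `mammal` and near 0 on `bird`. At $\varepsilon=0$ it gives the orthogonality relations of Section 2.2.

**Class Means and Whitening.** A representation is *class-mean* if each $\bar\ell_w$ is the average of $g(y)$ over $\mathcal Y(w)$. In that case (2) follows from (1) by averaging. The tokens are *whitened* if $\frac1n\sum_y g(y)g(y)^\top=I$.

For exact representations, whitening forces class means, and hence (2). Indeed, put $f_w=\bar\ell_w/\|\bar\ell_w\|^2$. Then
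$$f_w=\frac1n\sum_y g(y)g(y)^\top f_w=\frac1n\sum_{y\in\mathcal Y(w)}g(y),\qquad \|f_w\|^2=\frac{|\mathcal Y(w)|}{n},$$
so $\bar\ell_w=f_w/\|f_w\|^2$ is the class mean.

We write
$$d_{\rm lin}\le d_{\rm hier}\le d_{\rm mean}\le d_{\rm white}$$
for the least dimensions of an $\varepsilon$-representation that is, respectively, unrestricted, hierarchical, class-mean, and class-mean with whitened tokens. At $\varepsilon=0$ all four equal $n$: the leaves force rank $n$, and $g(y)=\sqrt n\,e_y$ attains it.

**Orders and Streams.** In an irregular tree, the role of a level is played by the Horton–Strahler order (Strahler, 1957).

**Definition 2.** A leaf has *order* $\sigma=0$. The order of an internal node is the largest order among its children, plus one if at least two children attain it. A *stream* is a maximal descending path of nodes of equal order. Let $N_j$ be the number of streams of order $j$, and let $L$ be the largest number of nodes in a stream.

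For example, $T_{b,h}$ has $N_j=b^{h-j}$ and $L=1$. In any taxonomy with more than one node, $L$ is at most the depth.

## 4 The Dimension of Hierarchical Concepts

We first treat hierarchical representations, then add whitening, and finally remove all geometric assumptions. Appendix A contains the proofs.

### 4.1 Each Level Needs Its Own Dimensions

Put $K=\varepsilon^{-2}$ and define the increasing concave function
$$\psi(x)=\begin{cases}x,&0\le x\le K,\\ K\log x/\log K,&x\ge K.\end{cases}$$
Up to a constant, $\psi(N)$ is Alon's (2009) lower bound on the dimension of $N$ unit vectors whose pairwise inner products are at most $\varepsilon$ in absolute value. It is thus a lower bound for one flat concept with $N$ values. A hierarchy pays this amount once for each order.

**Theorem 3 (Dimension of a Hierarchy).** *For every taxonomy,*
$$c(1-2\varepsilon)^2\sum_j\psi(N_j)\ \le\ d_{\rm hier}\ \le\ \sum_j\min\Big\{(L+1)N_j,\ C\varepsilon^{-2}\log^2(2L)\log(2LN_j)\Big\},$$
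*where $j$ runs from $0$ to the order of the root.*

For fixed $\varepsilon$, the dimension is therefore $\sum_j\log(2N_j)$ up to a factor $O(\log^3(2L))$. For bounded $L$ and $\varepsilon\le1/4$, the two sides differ by a factor $O(\log(1/\varepsilon))$. This is the same gap that separates Alon's bound from random vectors for a single flat concept.

The reason lies in the magnitudes. The vectors for `mammal` and `bird` both contain $\bar\ell_{\texttt{animal}}$, yet they must be nearly orthogonal to each other. This forces lengths to grow geometrically down the tree. A long vector can project weakly onto a short one only if their cosine is very small, so interference between length scales is summable. We can then add unit vectors chosen independently from the different scales and still read off every choice. The information capacities of the scales therefore add.

**Corollary 4 (Complete Taxonomies).** *For fixed $\varepsilon$, both $d_{\rm hier}$ and $d_{\rm mean}$ of $T_{b,h}$ are $\Theta(h^2\log b)$, uniformly in $b$ and $h$.*

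### 4.2 The Cost of Whitening

The constructions behind Theorem 3 and Corollary 4 place exponentially long vectors in few dimensions. Whitening forbids this, because it makes the mean squared length of a token equal to $d$.

**Theorem 5 (Whitened Hierarchies).** *Let $\lambda=b/(1+(b-1)\varepsilon)$. For $T_{b,h}$,*
$$d_{\rm white}\ge\frac{\lambda^h}{1+\varepsilon^2}\qquad\text{and}\qquad\lim_{h\to\infty}d_{\rm white}^{1/h}=\lambda .$$
*Further, every hierarchical $\varepsilon$-representation with whitened tokens, class-mean or not, has $d\ge4^{\lfloor h/\tau\rfloor}/9$, where $\tau=1+\lceil64/(1-2\varepsilon)^2\rceil$.*

For example, take $d=2048$ and $\varepsilon=0.1$. Whitened class means can represent a complete binary taxonomy with at most 4,096 leaves, only twice the number that fit exactly.

The first bound also extends to a taxonomy inside a larger vocabulary. Suppose the leaves stand for token sets of equal size, which together form a fraction $q$ of a whitened vocabulary. If the class means satisfy (1) on the whole vocabulary, then
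$$d\ge\frac{q}{q+\varepsilon^2}\,\lambda^h.\tag{3}$$
This includes the centered whitening used by Park et al.

### 4.3 Hierarchy Without Orthogonality

One might suspect that the extra cost of a hierarchy comes only from condition (2). The next result shows that steering alone already costs more than it does for a flat concept.

**Theorem 6 (Unrestricted Representations).** *For $\varepsilon\le1/5$, the taxonomy $T_{b,h}$ has*
$$c\,\frac{h^{3/2}\log b}{\log(2h)}\ \le\ d_{\rm lin}\ \le\ C\varepsilon^{-2}h^2\log b.$$

The lower bound holds for the rank of any matrix that is entrywise within $1/5$ of the ancestor matrix $(\mathbf 1[y\in\mathcal Y(w)])_{w,y}$. The usual methods do not see it. Packing gives order $\log n=h\log b$. The factorization norm of this matrix is at most $\sqrt{h+1}$, so it gives at most order $h$.

Our proof constructs a suitable inner product using Pisier's regular ellipsoids. In that inner product, many tokens lie in a small ball, while most attributes are separated from their complements by a large margin. The margins at different levels accumulate as variance, which must fit inside the ball.

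## 5 Discussion and Related Work

We asked whether the geometry of hierarchical concepts can be held in superposition. It can, but only within each level, and whitening largely undoes the saving.

**Related Work.** The closest dimension bound for this geometry is due to Nguyen et al. (2026). They show that exact orthogonality to ancestors, with regular simplices of siblings, requires $d\ge h+b-1$. That argument concerns one branch at a time, whereas our bounds come from interference between branches. Gokhale et al. (2026) show that three dimensions suffice to encode reachability in any tree. The cost found here therefore comes from asking that steering leave off-target odds nearly unchanged. Nava and Wyart (2026) address a complementary question, deriving hierarchical geometry from word co-occurrence.

Garg et al. (2026) show that $O(k^2\log m)$ dimensions allow $m$ features to be read linearly on all $k$-sparse inputs, and that this is nearly optimal. Applied to $T_{b,h}$, their construction uses $O(h^3\log b)$ dimensions. Their lower bound needs arbitrary sparse inputs, and so does not apply when the only active sets are root-to-leaf paths.

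Several of our tools are borrowed. Combining a trace bound with entrywise powers is Alon's (2009) method, which Lemma 8 applies across many length scales at once. Accumulating variance along a tree is familiar from the study of tree embeddings (Bourgain, 1986). Theorem 6 relies on Pisier (1989). The constructions use random projection (Johnson and Lindenstrauss, 1984), the standard dyadic decomposition of intervals, and harmonic frames.

**Implications and Future Work.** The way error is measured matters. A random projection to $O(\varepsilon^{-2}\log n)$ dimensions preserves all the orthogonality relations of Section 2.2 up to cosine $\varepsilon$. By Theorem 6, no space of that size supports accurate steering in a sufficiently deep hierarchy. Small cosines alone therefore do not certify the geometry. Our results concern worst-case leakage, and we make no empirical claim about the leakage of trained models.

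Two gaps remain. The first is the exponent of $h$ in Theorem 6, which lies between $3/2$ and $2$. The second is the dependence on $L$ in Theorem 3. Some dependence is necessary, since a long stream contains the greater-than matrix, whose approximate rank lies between orders $\log^2L$ and $\log^3L$ (Alon et al., 2013; Kashin et al., 2018).

## A Proofs

We use three standard facts.

**(F1)** A nonzero real square matrix satisfies $\operatorname{rank}M\ge(\operatorname{tr}M)^2/\|M\|_F^2$. This follows by applying Cauchy–Schwarz to its singular values.

**(F2)** (Johnson–Lindenstrauss.) Let $0<\delta\le\rho^2$. Any $m$ vectors of norm at most $\rho$ can be replaced by vectors in dimension at most $C\rho^4\delta^{-2}\log(2m)$, changing each inner product by at most $\delta$. In particular, for $0<\delta<1$, dimension $C\delta^{-2}\log(2m)$ suffices for $m$ unit vectors that are *$\delta$-orthogonal*, meaning that their pairwise inner products lie in $[-\delta,\delta]$.

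**(F3)** Orders do not increase along descending paths, and a node has at most one child of its own order. Hence nodes in different streams of the same order are disjoint. The last node of a stream of order $j\ge1$ has at least two children of order $j-1$. Thus $N_{j-1}\ge2N_j$, and every node of order $j$ has two disjoint descendants of order $j-1$. Also $N_0=n$.

### A.1 Proof of Theorem 3: Lower Bound

Fix a hierarchical $\varepsilon$-representation in $\mathbb R^d$, and let $\tau=1+\lceil64/(1-2\varepsilon)^2\rceil$. Note that $K>4$.

**Lemma 7 (Lengths Grow).** *If $\sigma(w)\ge\tau$, then $w$ has two disjoint descendants of order $\sigma(w)-\tau$ whose vectors have length at least $2\|\bar\ell_w\|$.*

*Proof.* By (F3), we can choose descendants of $w$ forming a complete binary tree $\mathcal B$ of depth $\tau$, rooted at $w$, in which siblings are disjoint and the order falls by one at each step. For $u\in\mathcal B$, let $m_u$ be the average of $\bar\ell_z$ over the bottom nodes $z$ of $\mathcal B$ below $u$.

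Each $u\prec w$ has $\pi_w(\bar\ell_u)\ge1/2$, so $\|\bar\ell_u\|\ge\|\bar\ell_w\|/2$. For siblings $u,u'$ in $\mathcal B$, condition (2) gives $\pi_u(m_u-m_{u'})\ge1-2\varepsilon$. Hence $\|m_u-m_{u'}\|\ge(1-2\varepsilon)\|\bar\ell_w\|/2$. If $v$ is their parent in $\mathcal B$, the parallelogram law gives
$$\tfrac12\big(\|m_u\|^2+\|m_{u'}\|^2\big)\ge\|m_v\|^2+\tfrac1{16}(1-2\varepsilon)^2\|\bar\ell_w\|^2 .$$
Iterate this for $\tau-1$ steps below each child of the root. In each half of $\mathcal B$,
$$\text{the average of $\|\bar\ell_z\|^2$ over the bottom nodes is at least }4\|\bar\ell_w\|^2.\tag{4}$$
Take a bottom node with the longest vector from each half. ∎

Say that $w$ has *scale* $s\in\mathbb Z$ if $2^s\le\|\bar\ell_w\|<2^{s+1}$.

**Lemma 8 (Scales Add).** *If a set of pairwise disjoint attributes has $n_s$ members of scale $s$, then $d\ge c\sum_s\psi(n_s)$.*

*Proof.* Losing a factor of 6, we may keep only the scales in one residue class modulo 6. Let $x_w=\bar\ell_w/\|\bar\ell_w\|$. For distinct members $w,z$, applying (2) in both directions gives
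$$|x_w^\top x_z|\le\varepsilon\min\big\{\|\bar\ell_w\|/\|\bar\ell_z\|,\ \|\bar\ell_z\|/\|\bar\ell_w\|\big\}.$$
This is at most $\varepsilon$ within a scale, and at most $\varepsilon2^{1-6i}$ between scales that differ by $6i$. Summed over all scales other than a given one, the latter bounds total less than $\varepsilon/10$. Their squares total less than $\varepsilon^2/100$.

*Small counts.* Keep $\min(n_s,\lceil K\rceil)$ vectors from each scale. Each row of their Gram matrix has squared norm at most $1+1.01\varepsilon^2(K+1)<3$. By (F1),
$$d\ge\tfrac13\sum_s\min(n_s,K).\tag{5}$$

*Large counts.* Let $S=\{s:n_s\ge K\}$. If $S$ is empty, (5) proves the lemma. Otherwise put $q_s=\lfloor\log n_s/\log K\rfloor\ge1$ for $s\in S$, and $Q=\sum_{s\in S}q_s$. Consider tuples $a=(a_s)_{s\in S}$ that pick one member from each scale in $S$. Define
$$X_a=\sum_{s\in S}x_{a_s},\qquad M_{aa'}=\prod_{s\in S}\big(x_{a_s}^\top X_{a'}\big)^{q_s}.$$
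Each row of $M$ lists the values of a polynomial of degree $Q$ on $\mathbb R^d$ at the points $X_{a'}$. So $\operatorname{rank}M\le\binom{d+Q}{Q}$.

The number $x_{a_s}^\top X_{a'}$ lies in $[0.95,1.05]$ if $a_s=a'_s$, and has absolute value at most $1.1\varepsilon$ otherwise. In particular, $M_{aa}\ge0.95^Q$. For independent uniform tuples $a,a'$, the events $a_s=a'_s$ are independent and have probabilities $1/n_s\le\varepsilon^{2q_s}$. Therefore
$$\mathbb E\,M_{aa'}^2\le\prod_{s\in S}\big((1.1\varepsilon)^{2q_s}+(1.05\varepsilon)^{2q_s}\big)\le(2.32\,\varepsilon^2)^Q.$$
By (F1), $\operatorname{rank}M\ge(0.95^2K/2.32)^Q\ge(3K/8)^Q$.

Put $x=d/Q$ and $F(x)=(1+x)(1+1/x)^x$. Since $\binom{d+Q}Q\le F(x)^Q$, we have $F(x)\ge3K/8>3/2$. As $F(x)\to1$ when $x\to0$, it follows that $x\ge x_0$ for an absolute constant $x_0>0$. Then
$$3K/8\le e(1+x)\le e(1+1/x_0)\,x,$$
so $d\ge cKQ$. Finally, $\psi(n_s)\le K+Kq_s$ for $s\in S$. Combining the last bound with (5) proves the lemma. ∎

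**Lemma 9 (Disjoint Subtrees).** *If a set of pairwise disjoint attributes has $M_j$ members of order at least $j$, then $d\ge(c/\tau)\sum_{j\ge0}\psi(M_j)$.*

*Proof.* We claim that each attribute $w$ contains a group of
$$t(w)=\max\{1,\lfloor\sigma(w)/\tau\rfloor\}\ge\frac{\sigma(w)+1}{2\tau}$$
pairwise disjoint attributes of distinct scales. If $\sigma(w)<\tau$, take $w$ itself. Otherwise apply Lemma 7, keep the descendant with the shorter vector, and repeat inside the other descendant while its order is at least $\tau$. Each kept vector is at least twice as long as the one kept before it, so the scales are distinct.

List the given attributes as $w_1,w_2,\dots$ by decreasing order, and collect their groups one at a time. Just before the $m$th group is added, each scale has at most $m-1$ members. By concavity, adding that group increases $\sum_s\psi(n_s)$ by at least $t(w_m)(\psi(m)-\psi(m-1))$. At the end,
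$$\sum_s\psi(n_s)\ge\frac1{2\tau}\sum_m(\sigma(w_m)+1)\big(\psi(m)-\psi(m-1)\big)=\frac1{2\tau}\sum_{j\ge0}\psi(M_j).$$
Now apply Lemma 8. ∎

We can now finish the lower bound. Lemma 9 applied to the leaves gives $d\ge c\psi(n)/\tau$. By (F3),
$$\sum_{j:\,N_j<16K}\psi(N_j)\le2\min(n,16K)\le32\psi(n).$$
So it remains to handle $J=\{j:N_j\ge16K\}$.

Independently for each $j\in J$, choose a uniformly random set of
$$m_j=\big\lceil\sqrt{KN_j}/4\big\rceil\le\sqrt{KN_j}/2$$
top nodes of streams of order $j$. By (F3),
$$\sum_{j\in J}\frac{m_j}{N_j}\le\frac18\sum_{i\ge0}2^{-i/2}<\frac12.$$
Delete each chosen node that has a chosen strict ancestor. The survivors are pairwise disjoint.

Among the strict ancestors of a top node, there is at most one top node of each higher order, and none of its own order. Hence each chosen node survives with probability at least $1/2$. If $Z_j\le m_j$ is the number of survivors of order $j$, concavity gives
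$$\mathbb E\,\psi(Z_j)\ge\frac{\mathbb EZ_j}{m_j}\,\psi(m_j)\ge\frac18\psi\big(\sqrt{KN_j}\big)\ge\frac1{16}\psi(N_j).$$
Some outcome therefore has $\sum_{j\in J}\psi(Z_j)\ge\frac1{16}\sum_{j\in J}\psi(N_j)$. Apply Lemma 9 to its survivors, using $M_j\ge Z_j$ and $1/\tau\ge c(1-2\varepsilon)^2$. ∎

### A.2 Proof of Theorem 3: Upper Bound

For each order $j$, we choose two families of vectors:

- $(\varepsilon/2)$-orthogonal unit vectors $\phi_S$, indexed by the streams of order $j$;
- vectors $\xi_w,\zeta_v$, indexed by the nodes of order $j$, such that $|\xi_w^\top\zeta_v-\mathbf 1[v\prec w]|\le\varepsilon/2$.

Let $E_j$ be the direct sum of the spaces holding these two families. Taking the $\phi_S$ and the $\xi_w$ to be basis vectors gives $\dim E_j\le(L+1)N_j$.

Alternatively, number the nodes of each stream from the top. Use one coordinate for each pair consisting of a stream and a dyadic subinterval of $\{1,\dots,2^{\lceil\log_2L\rceil}\}$. Within the coordinates of its own stream, let $\xi_w$ indicate the dyadic intervals containing the position of $w$. Likewise, let $\zeta_v$ indicate the intervals in the minimal dyadic partition of $\{1,\dots,\text{position of }v\}$. Then $\xi_w^\top\zeta_v=\mathbf 1[v\prec w]$, and all squared norms are at most $1+\lceil\log_2L\rceil$. Applying (F2) to both families gives
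$$\dim E_j\le C\varepsilon^{-2}\log^2(2L)\log(2LN_j).$$

Now work in $\bigoplus_jE_j$, with parameters $R>1$ and $\delta>0$. For a node $z$ of order $i$ in stream $S(z)$, define the component of $\bar\ell_z$ in $E_j$ to be
$$\begin{cases}R^{-i}\,(\phi_{S(z)},\ \delta\xi_z),&j=i,\\ R^{-j}\,(0,\ \zeta_v/\delta),&j>i\text{ and $v$ is the lowest ancestor of $z$ of order $j$},\\ 0,&\text{otherwise.}\end{cases}$$
Let $w$ have order $j$. The leading terms of $\|\bar\ell_w\|^2$ and $\bar\ell_w^\top\bar\ell_z$ come from $E_j$, and all other terms are $O(R^{-2j-2})$ for fixed $\delta$. Hence
$$\lim_{\delta\to0}\lim_{R\to\infty}\pi_w(\bar\ell_z)=\begin{cases}\xi_w^\top\zeta_v,&i<j\text{ and $v$ as above exists},\\ \phi_{S(w)}^\top\phi_{S(z)},&i=j,\\ 0,&\text{otherwise.}\end{cases}$$

Suppose that $z\prec w$ or that $z$ is disjoint from $w$. In the first case of the display, $z\prec w$ exactly when $v\prec w$. In the second, $z\prec w$ exactly when the two streams coincide. In the third, $z$ is disjoint from $w$. So every limit is within $\varepsilon/2$ of $\mathbf 1[z\prec w]$.

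There are finitely many pairs, so (2) holds for suitable $\delta$ and $R$. Setting $g(y)=\bar\ell_y$ gives (1). ∎

### A.3 Proof of Corollary 4

For fixed $\varepsilon$, Theorem 3 gives a lower bound of order $\sum_{k=0}^h\log(2b^k)$, which is of order $h^2\log b$. It remains to construct a class-mean representation.

Let $\delta=\varepsilon/24$. For each depth $k\ge1$, take $\delta$-orthogonal unit vectors $\phi_z$, indexed by the nodes of that depth, in a separate space of dimension at most $C\delta^{-2}k\log b$. Let $\bar\ell_{\rm root}$ be a unit vector in one further dimension. For a node $z$ of depth $k$ with parent $u$, set
$$\bar\ell_z=\bar\ell_u+D_z,\qquad D_z=b^{k/2}\Big(\phi_z-\frac1b\sum_{z'\text{ child of }u}\phi_{z'}\Big).$$
Put $g(y)=\bar\ell_y$. The increments of siblings sum to zero, so the $\bar\ell_w$ are class means.

For $z,z'$ of depth $k$, the inner product $D_z^\top D_{z'}$ is within $4\delta b^k$ of
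$$b^k\,\mathbf 1[z=z']-b^{k-1}\,\mathbf 1[\text{$z$ and $z'$ have the same parent}].$$
These main terms telescope over the depths. Thus, for $w$ of depth $k$,
$$\big|\bar\ell_w^\top g(y)-b^k\,\mathbf 1[y\in\mathcal Y(w)]\big|\le8\delta b^k.$$
Averaging over $\mathcal Y(w)$ shows that $\|\bar\ell_w\|^2$ is within $8\delta b^k$ of $b^k$. The error in (1) is therefore at most $16\delta/(1-8\delta)\le\varepsilon$. The total dimension is at most $C\varepsilon^{-2}h^2\log b$. ∎

### A.4 Proof of Theorem 5

**Lower Bounds.** Let $A_k$ be the average of $\|\bar\ell_w\|^2$ over the nodes of depth $k$. With $y$ a uniformly random token, whitening gives
$$d=\mathbb E\|g(y)\|^2,\qquad 1/A_0=\mathbb E\,\pi_{\rm root}(g(y))^2 .$$

For class means, $\bar\ell_w$ is the average of the vectors of its children. Summing over children $z,z'$ of $w$ and using (2),
$$\|\bar\ell_w\|^2=\frac1{b^2}\sum_{z,z'}\bar\ell_z^\top\bar\ell_{z'}\le\frac{1+(b-1)\varepsilon}{b^2}\sum_z\|\bar\ell_z\|^2 .$$
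Thus $A_{k+1}\ge\lambda A_k$. The variable $\pi_{\rm root}(g(y))$ has mean 1 and stays within $\varepsilon$ of 1, so $1/A_0\le1+\varepsilon^2$. Hence $d=A_h\ge\lambda^h/(1+\varepsilon^2)$.

In the setting of (3), the same recursion holds. Jensen's inequality gives $d\ge qA_h$, and $1/A_0\le q(1+\varepsilon^2)+(1-q)\varepsilon^2=q+\varepsilon^2$. This proves (3).

For a general hierarchical representation, build the tree $\mathcal B$ of Lemma 7 by choosing a uniformly random pair of children at each step. Averaging (4) gives $A_{k+\tau}\ge4A_k$. By (1), we have $1/A_0\le9/4$, and $\|g(y)\|\ge\|\bar\ell_w\|/2$ for every ancestor $w$ of $y$. Hence
$$d\ge A_{\tau\lfloor h/\tau\rfloor}/4\ge4^{\lfloor h/\tau\rfloor}/9.$$

**Tight Frames.** We need the following fact. For every even $r$ with $2\le r\le N-2$, there are $N$ unit vectors $\phi_u\in\mathbb R^r$ that are $C\sqrt{\log N/r}$-orthogonal and satisfy $\frac1N\sum_u\phi_u\phi_u^\top=I/r$.

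To see this, choose a uniformly random subset $J$ of size $r/2$ from $H=\{1,\dots,\lfloor(N-1)/2\rfloor\}$. Put
$$\phi_u=\sqrt{2/r}\,\big(\cos(2\pi ju/N),\ \sin(2\pi ju/N)\big)_{j\in J},\qquad u\in\mathbb Z_N.$$
These are unit vectors, and Fourier orthogonality gives the stated second moment. For $u\ne u'$, the product $\phi_u^\top\phi_{u'}$ is the average of $\cos(2\pi j(u-u')/N)$ over $j\in J$. The corresponding average over $H$ has absolute value at most $1/|H|\le2/r$. Hoeffding's inequality for sampling without replacement, with a union bound over $u-u'$, gives the claim.

**Upper Bound.** Fix $0<\eta<\varepsilon$, and put
$$\theta=\frac{1-\eta}{1+(b-1)\eta},\qquad\mu=1+(b-1)\theta=\frac b{1+(b-1)\eta}>1 .$$
Note that $1-\theta=\eta\mu$. For an integer $k_0$, define $a_0=1$ and $a_k=a_{k-1}+(b-1)r_k$, where
$$r_k=a_{k-1}\quad(k\le k_0),\qquad r_k=2\lceil\theta a_{k-1}/2\rceil\quad(k>k_0).$$
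Take $k_0$ large enough that $(1-\theta)b^{k_0}\ge4$. Then $\theta a_{k-1}\le r_k\le a_{k-1}-2$ for $k>k_0$. It follows that, for every $k\ge1$,
$$\mu^k\le a_k\le b^k,\qquad 0\le a_{k-1}-r_k\le\eta a_k.\tag{6}$$

For each $k$, choose unit vectors $\phi_u\in\mathbb R^{r_k}$, indexed by the $b^{k-1}$ nodes of depth $k-1$, that are $(\varepsilon-\eta)$-orthogonal and have second moment $I/r_k$. For $k\le k_0$, an orthonormal basis does this. For $k>k_0$, the frames above do it once $k_0$ is large, because $\theta\mu^{k-1}\le r_k\le b^{k-1}-2$. The choice of $k_0$ does not depend on $h$.

Let $s_1,\dots,s_b\in\mathbb R^{b-1}$ be unit vectors forming a regular simplex. They have mean zero, second moment $I/(b-1)$, and pairwise inner products $-1/(b-1)$. Use a separate space for each depth, and let $\bar\ell_{\rm root}$ be a unit vector in one further dimension. If $z$ has depth $k$ and is the $i$th child of $u$, set
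$$\bar\ell_z=\bar\ell_u+\sqrt{(b-1)r_k}\;\phi_u\otimes s_i .$$
Put $g(y)=\bar\ell_y$. The total dimension is $a_h$.

Along a uniformly random path, each increment has conditional mean zero. Its second moment is the identity on its own space. Hence the $\bar\ell_w$ are class means and the tokens are whitened.

Let $w$ have depth $k$. If $y\in\mathcal Y(w)$, then $\bar\ell_w^\top g(y)=\|\bar\ell_w\|^2=a_k$. Otherwise, let $i\le k$ be the first depth at which the paths to $w$ and $y$ differ. The depths up to $i$ contribute $a_{i-1}-r_i$ to $\bar\ell_w^\top g(y)$. Each depth $m$ with $i<m\le k$ contributes at most $(\varepsilon-\eta)(a_m-a_{m-1})$ in absolute value, since the two parents differ. By (6), $|\bar\ell_w^\top g(y)|\le\varepsilon a_k$. This proves (1).

Finally, $a_k\le\mu a_{k-1}+2b$ for $k>k_0$, so $a_h=O(\mu^h)$. Letting $\eta\uparrow\varepsilon$ gives $\limsup_h d_{\rm white}^{1/h}\le\lambda$. ∎

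### A.5 Proof of Theorem 6

The upper bound is the construction in Section A.3. For the lower bound, we use the following theorem (Pisier, 1989, Theorem 7.13 and Corollary 7.15).

> Let $B\subset\mathbb R^d$ be an origin-symmetric convex body, and let $1/2<\alpha\le1$. There is an invertible linear image $\tilde B$ of $B$ such that, for every $1\le k\le d$, both $\tilde B$ and its polar $\tilde B^\circ$ can be covered by at most $e^k$ Euclidean balls of radius $C(2\alpha-1)^{-1/2}(d/k)^\alpha$.

Put $f_w=\bar\ell_w/\|\bar\ell_w\|^2$ and $n=b^h$. We use only the inequalities
$$\big|f_w^\top g(y)-\mathbf 1[y\in\mathcal Y(w)]\big|\le1/5.\tag{7}$$
We may assume that the $g(y)$ span $\mathbb R^d$.

**Choosing the Inner Product.** In the seminorm $\max_w|f_w^\top x|$, the tokens have norm at most $6/5$ and pairwise distance at least $3/5$. Comparing volumes gives $n\le5^d$. This proves the theorem when $\log n<8$, since $h$ is then bounded. Otherwise $k=(\log n)/8$ lies in $[1,d]$. Put $\rho=d/k$.

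Let $B$ be the convex hull of the vectors $\pm g(y)$, so that $f_w\in\frac65B^\circ$. A change of coordinates $g\mapsto Ag$, $f\mapsto A^{-\top}f$ preserves (7). Apply Pisier's theorem with $\alpha=\frac12+\frac1{2\log(e\rho)}$. In suitable coordinates, at most $n^{1/8}$ balls of radius $R$ cover the $g(y)$, and at most $n^{1/8}$ balls of radius $6R/5$ cover the $f_w$, where
$$R^2=C\rho\log(e\rho).\tag{8}$$

**Most Attributes Have a Large Margin.** Assign each $f_w$ to one ball of the cover that contains it. Call $w$ *isolated* if no other node of the same depth is assigned to that ball. Each depth has at most $n^{1/8}$ isolated nodes.

If $w$ is not isolated, choose another node $w'$ of the same depth in its ball, and put $v=f_w-f_{w'}$. Then $\|v\|\le12R/5$. By (7), $v^\top g(y)\ge3/5$ for $y\in\mathcal Y(w)$, and $v^\top g(y)\le2/5$ for all other $y$. Hence
$$\operatorname{dist}\big(\operatorname{conv}\{g(y):y\in\mathcal Y(w)\},\ \operatorname{conv}\{g(y):y\notin\mathcal Y(w)\}\big)\ge\frac1{12R}.\tag{9}$$

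The fraction of tokens that lie in $\mathcal Y(w)$ for some isolated $w$ of depth greater than $h/2$ is at most
$$n^{1/8}\sum_{j>h/2}b^{-j}\le2n^{-3/8}\le\tfrac12.$$
Discard these tokens. Among the rest, some set $Y$ of at least $n^{7/8}/2\ge n^{3/4}$ tokens lies in a single ball of radius $R$.

**The Margins Accumulate.** Draw $y$ uniformly from $Y$. Let $W_j$ be its ancestor at depth $j$, and put $G_j=\mathbb E[g(y)\mid W_j]$. This is a martingale, and $g(y)$ lies in a ball of radius $R$. Therefore
$$\sum_{j=1}^h\mathbb E\|G_j-G_{j-1}\|^2=\mathbb E\|g(y)-\mathbb Eg(y)\|^2\le R^2.\tag{10}$$

Fix $j>h/2$ and condition on $W_{j-1}$. Let $p$ be the conditional law of $W_j$, and put $u_j=1-\max_wp_w$. Suppose $W_j=w$ with $p_w<1$. Then $G_j-G_{j-1}$ equals $1-p_w$ times the difference between the conditional means of $g(y)$ inside and outside $w$. The node $w$ is not isolated, so (9) applies. Every child other than a chosen most likely one has $p_w\le1/2$. Hence
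$$\mathbb E\big[\|G_j-G_{j-1}\|^2\,\big|\,W_{j-1}\big]\ge\sum_w\frac{p_w(1-p_w)^2}{144R^2}\ge\frac{u_j}{576R^2}.\tag{11}$$

It remains to show that the $u_j$ are not small on average. The binary entropy of $u$ is at most $2\sqrt u\log2$. So Fano's inequality gives $H(p)\le3\sqrt{u_j}\log b$. On the other hand,
$$\sum_{j>h/2}H(W_j\mid W_{j-1})=H(W_h)-H(W_{\lfloor h/2\rfloor})\ge\tfrac34\log n-\tfrac12\log n=\tfrac h4\log b.$$
Thus $\sum_{j>h/2}\mathbb E\sqrt{u_j}\ge h/12$, and Cauchy–Schwarz gives $\sum_{j>h/2}\mathbb Eu_j\ge h/144$.

Combining this with (10) and (11) yields $R^2\ge\sqrt h/288$. By (8), $\rho\log(e\rho)\ge c\sqrt h$, and so $\rho\ge c\sqrt h/\log(2h)$. Since $d=\rho\,h\log b/8$, the theorem follows. ∎
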